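\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=16.2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title[Small coresets via Hadamard's inequality]{Small coresets via Hadamard's inequality:\\ a short proof of concentration for linear statistics of DPPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Determinantal point processes (DPPs) can produce smaller coresets than independent sampling. Bardenet, Ghosh, Simon-Onfroy and Tran proved this through a concentration inequality for linear statistics of DPPs with Hermitian kernels, which they obtained by estimating cumulants of all orders. We give a short proof that needs no cumulants. One application of Hadamard's determinant inequality, in a suitable basis, bounds the Laplace transform of a linear statistic by that of a \emph{sum of independent bounded variables with the same mean and the same variance}. The classical Bernstein argument then applies. It recovers the concentration inequality for all Hermitian kernels on Polish spaces, and with it the coreset theorem. The universal constant drops from more than $1500$ to $9/14$, and the bounds cover deviations of every size.
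\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider a data set $\cX$ with $n$ points, together with a family $\cF$ of real functions on it, the \emph{queries}. The loss of a query is
\[
L(f):=\sum_{x\in\cX}f(x).
\]
In $k$-means clustering, for instance, $f(x)$ is the squared distance from $x$ to the nearest of $k$ proposed centers. A \emph{coreset} is a small subset $\cS\subset\cX$ with weights $\omega$, chosen so that
\[
L_\cS(f):=\sum_{x\in\cS}\omega(x)f(x)
\]
approximates $L(f)$ to relative error $\eps$ for all queries at once. Independent sampling generally needs on the order of $\eps^{-2}$ points to achieve this.

Tremblay, Barthelm\'e and Amblard \cite{TBA} proposed drawing $\cS$ from a determinantal point process (DPP). Their analysis used the inequality of Pemantle and Peres \cite{PP} and still gave the order $\eps^{-2}$. Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST} then showed that suitable DPPs do better. Their coreset theorem \cite[Theorem 4]{BGST} follows, by a covering argument, from a concentration inequality \cite[Theorem 1]{BGST}. For any Hermitian kernel, this inequality gives the \emph{linear statistic} $\sum_{x\in\cS}\varphi(x)$ a Gaussian tail, over a range of deviations, at the scale of its actual variance. The same inequality underlies the recent clustering coresets of \cite{CMRT}.

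The proof in \cite{BGST} extends the method that Breuer and Duits \cite{BD} used for projection kernels. The $k$-th cumulant is written as a signed sum of traces over the compositions of $k$. A cancellation identity, a Hilbert--Schmidt estimate for the powers of $\varphi$ and a telescoping argument bound this sum in terms of the variance. The cumulant series is then summed near the origin. Deleporte and Lambert \cite[Appendix A.3]{DL} give a related expansion for small test functions, working directly with the Laplace functional.

In this paper we start from the same determinant formula for the Laplace transform, but do not expand it. Hadamard's inequality bounds the determinant by the product of its diagonal entries. In any orthonormal basis, each of these entries is the Laplace transform of one bounded random variable. If the basis diagonalizes $\sqrt K\varphi\sqrt K$, where $K$ is the kernel, then the variances of these variables add up exactly to the variance of the linear statistic. This reduces the problem to Bernstein's inequality for independent variables.

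Two older ideas lie behind the argument. Diagonalizing the compression of an operator, and then applying a scalar inequality to each eigenvector, is the method of Berezin's trace inequality \cite{Ber} and of its refinement by Laptev and Safarov \cite{LS}. The Hilbert--Schmidt error term of \cite{LS} is, for a projection kernel, the variance considered here. Also, the number of points of a Hermitian DPP in a set is known to be distributed as a sum of independent Bernoulli variables \cite[Theorem 7]{HKPV}. Our comparison extends that fact, as an inequality, from indicators to general test functions. We are not aware of an earlier statement of this extension.

Section~\ref{s:background} collects the classical facts we use. Section~\ref{s:results} states the results, and Section~\ref{s:discussion} discusses their scope. The proofs are in Section~\ref{s:appendix}, and none of them uses a result of \cite{BGST}.

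\section{Background}\label{s:background}

\subsection{Determinantal point processes.}
Let $\cX$ be a Polish space with a $\sigma$-finite reference measure $\mu$. A point process $\cS$ on $\cX$ is a DPP with kernel $K$ if, for all $k\ge1$ and all measurable $F\ge0$,
\begin{equation}\label{e:dpp}
\E\sum_{\substack{x_1,\dots,x_k\in\cS\\ \text{distinct}}}F(x_1,\dots,x_k)
=\int_{\cX^k}F(x_1,\dots,x_k)\det[K(x_a,x_b)]_{a,b\le k}\,\de\mu^{\otimes k}.
\end{equation}
As usual, a \emph{Hermitian kernel} is the kernel of a locally trace class self-adjoint operator $K$ on $L^2(\mu)$, with its diagonal chosen so that local traces are integrals of $K(x,x)$. The Macchi--Soshnikov theorem \cite[Theorem 3]{Sos} says that such an operator defines a DPP exactly when $0\preceq K\preceq I$. This is also the setting of the proof in \cite{BGST}. For finite $\cX$ with counting measure, which is all that coresets require, every operator below is an $n\times n$ matrix.

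Write $\Lambda(g):=\sum_{x\in\cS}g(x)$. A \emph{test function} is a bounded measurable $g:\cX\to\RR$ with $\int|g(x)|K(x,x)\,\de\mu(x)<\infty$. The integrability condition costs no generality: without it, the sum $\Lambda(g)$ almost surely fails to converge absolutely (Section~\ref{s:identities}). Identifying $g$ with multiplication by $g$, set
\[
T_g:=\sqrt K\,g\,\sqrt K.
\]
This operator is self-adjoint and trace class, and
\begin{gather}
\E\Lambda(g)=\Tr T_g,\qquad \Var\Lambda(g)=\Tr T_{g^2}-\Tr\,(T_g)^2,\label{e:moments}\\
\E\prod_{x\in\cS}(1+g(x))=\det(I+T_g).\label{e:det}
\end{gather}
In infinite dimension, the determinant is the limit of the leading principal minors in any orthonormal basis. These standard identities are direct consequences of \eqref{e:dpp}, and we recall their derivation in Section~\ref{s:identities}.

\subsection{Hadamard's inequality.}
The determinant of a positive semidefinite matrix is at most the product of its diagonal entries \cite[Section 7.8]{HJ}. Indeed, a zero diagonal entry forces a zero row. Otherwise one rescales to unit diagonal, and then the eigenvalues have mean $1$, so their product is at most $1$. Applying this to leading principal minors gives, for every orthonormal basis $(e_j)$,
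\begin{equation}\label{e:hadamard}
\det(I+T_g)\le\prod_j\big(1+\langle e_j,T_ge_j\rangle\big)\qquad\text{whenever } I+T_g\succeq0.
\end{equation}

\subsection{Coreset guarantee and linear statistics.}
On a data set of size $n$ with counting measure, take the weights $\omega(x)=1/K(x,x)$. Then $\E L_\cS(f)=L(f)$, and the normalized error is a centered linear statistic:
\begin{equation}\label{e:error}
\Delta(f):=\frac{L_\cS(f)-L(f)}{n}=\Lambda(\varphi_f)-\E\Lambda(\varphi_f),
\qquad \varphi_f(x):=\frac{f(x)}{nK(x,x)}.
\end{equation}

\section{Theoretical results}\label{s:results}

\subsection{Concentration inequalities for linear statistics of DPPs.}
Everything follows from one comparison.

\begin{theorem}[Comparison with an independent sum]\label{t:compare}
Let $\cS$ be a DPP with a Hermitian kernel on a Polish space, and let $\varphi$ be a test function. There is a finite or countable family of independent random variables $Y_j$, with $|Y_j|\le\|\varphi\|_\infty$, such that
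\[
\sum_j\E Y_j=\E\Lambda(\varphi),\qquad \sum_j\Var Y_j=\Var\Lambda(\varphi),
\]
both series being absolutely convergent, and
\[
\E e^{t\Lambda(\varphi)}\le\prod_j\E e^{tY_j}\qquad\text{for all }t\in\RR.
\]
\end{theorem}

\begin{theorem}[Hermitian kernels]\label{t:tail}
In the same setting, let $b,V>0$ satisfy $b\ge\|\varphi\|_\infty$ and $V\ge\Var\Lambda(\varphi)$. For every $\eps\ge0$,
\begin{equation}\label{e:bernstein}
\PP\big(|\Lambda(\varphi)-\E\Lambda(\varphi)|\ge\eps\big)
\le2\exp\Big(-\frac{\eps^2}{2V+\frac43b\eps}\Big).
\end{equation}
In particular, for every $A\ge9/14$,
\begin{equation}\label{e:gaussian}
\PP\big(|\Lambda(\varphi)-\E\Lambda(\varphi)|\ge\eps\big)
\le2\exp\Big(-\frac{\eps^2}{4AV}\Big),\qquad 0\le\eps\le\frac{2AV}{3b}.
\end{equation}
\end{theorem}

\begin{remark}
With $b=\|\varphi\|_\infty$ and $V=\Var\Lambda(\varphi)$, inequality \eqref{e:gaussian} is \cite[Theorem 1]{BGST}. The proof given there produces
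\[
A=\frac12+\frac{e^2}{\sqrt{2\pi}}\sum_{k\ge3}k^{3/2}(e/3)^{k-2}>1500.
\]
This value is allowed in \eqref{e:gaussian}, so the whole original range of $\eps$ is covered. No $A<1/2$ is possible, as the central limit theorem shows for $K=\frac12I$ and $\varphi=1$ on a large finite set.
\end{remark}

\begin{remark}\label{r:bennett}
The same proof gives Bennett's inequality: with $h(u)=(1+u)\log(1+u)-u$,
\[
\PP\big(|\Lambda(\varphi)-\E\Lambda(\varphi)|\ge\eps\big)
\le2\exp\Big(-\frac{V}{4b^2}\,h\Big(\frac{2b\eps}{V}\Big)\Big),\qquad \eps\ge0.
\]
Going beyond the range in \eqref{e:gaussian} is listed as future work in \cite{BGST}. The cumulant method gives an exponential tail there (see \cite[Theorem 3.1]{BD} for projections). The exponent above grows like $\eps\log\eps$.
\end{remark}

\subsection{DPPs for coresets.}
We keep the assumptions of \cite{BGST}, with their labels.
\begin{itemize}
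\item[(A.1)] The real linear span of $\cF$ has dimension $D<\infty$.
\item[(A.2)] $\cF=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\RR^D$ lies in a ball of some radius $R>0$.
\item[(A.3)] For some $\ell>0$, $\|f_\theta-f_{\theta'}\|_\infty\le\ell\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\item[(A.4)] For some $c>0$, $|L(f)|\ge cn$ for all $f\in\cF$.
\end{itemize}
Denote the failure probability by
\[
p(\eps):=\PP\Big(\exists f\in\cF:\ \Big|\frac{L_\cS(f)}{L(f)}-1\Big|\ge\eps\Big).
\]

\begin{theorem}[Coresets]\label{t:coreset}
Let $\cS$ be a DPP with a Hermitian kernel $K$ on a set of $n$ points, and let $m=\E|\cS|$. Suppose that $K(x,x)\ge\rho m/n>0$ for all $x$, that \textup{(A.4)} holds, and that $M:=\sup_{f\in\cF}\|f\|_\infty$ is finite. Let $V>0$ be an upper bound for $\Var[n^{-1}L_\cS(f)]$ over $f\in\cF$. Then, for every $\eps>0$,
\begin{equation}\label{e:coreset}
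p(\eps)\le2N\exp\Big(-\frac{c^2\eps^2}{8V+8cM\eps/(3\rho m)}\Big)
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] \textup{(A.1)} holds, and $N=5^D$;
\item[(ii)] \textup{(A.2)} and \textup{(A.3)} hold, $|\cS|\le Bm$ almost surely, and $N=(1+C_0/\eps)^D$, where $C_0=4R\ell(1+B/\rho)/c$.
\end{itemize}
In particular, if $A\ge9/14$ and $0<\eps\le4A\rho mV/(3cM)$, then with $C=\log(1+C_0)$,
\begin{align}
p(\eps)&\le2\exp\Big(6D-\frac{c^2\eps^2}{16AV}\Big)&&\text{in case \textup{(i)}},\label{e:core1}\\
p(\eps)&\le2\exp\Big(CD-D\log\eps-\frac{c^2\eps^2}{16AV}\Big)&&\text{in case \textup{(ii)}, for }\eps\le1.\label{e:core2}
\end{align}
\end{theorem}

\begin{remark}
Inequalities \eqref{e:core1} and \eqref{e:core2} are the two assertions of \cite[Theorem 4]{BGST}. The condition that the relative error $\eps$ be at most $1$ is not written there. It can be dropped if $C$ may depend on $M$. Indeed, by \eqref{e:lipschitz} below, $p(\eps)=0$ for $\eps>\eps_0:=(1+B/\rho)M/c$, so $C=\log(\eps_0+C_0)$ works throughout.

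If $C$ depends only on $\Theta,B,\rho,\ell,c$, then \eqref{e:core2} is false without some upper bound on $\eps$. To see this, let every entry of $K$ be $1/n$, so that $\cS$ is one uniform point. Let $f_\theta=n\mathbf 1_{\{x_1\}}$ for all $\theta\in[0,1]^2$, and take $B=\rho=\ell=c=1$. Then $p(n-1)\ge1/n$, whereas \eqref{e:core2} with $V$ large would give $p(n-1)\le2e^{2C}(n-1)^{-2}$. Inequality \eqref{e:coreset} needs no such condition.
\end{remark}

\subsection{Application: coreset size.}
Suppose that $V=vm^{-(1+\delta)}$ for some $v>0$ and $0<\delta\le1$. Given $0<\eta<1$, put $\lambda=\log(2N/\eta)$. By \eqref{e:coreset}, we have $p(\eps)\le\eta$ as soon as
\[
m\ge\max\Big\{\Big(\frac{16v\lambda}{c^2\eps^2}\Big)^{1/(1+\delta)},\ \frac{16M\lambda}{3\rho c\,\eps}\Big\}.
\]
This is the size $\mathcal O(\eps^{-2/(1+\delta)})$ of \cite{BGST}, with a logarithmic factor in case (ii). Their application to discretized orthogonal polynomial ensembles is the case $\delta=1/d$, where $d$ is the dimension of the data and the estimates on the kernel come from \cite{BGL}.

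\section{Discussion}\label{s:discussion}

\subsection{Limitations.}
Our simplification concerns the concentration inequality, which is the substantial step in the coreset theorem. The remaining covering argument is standard and is essentially that of \cite{BGST}. Hadamard's inequality requires positivity, so we do not treat the separate result for non-symmetric kernels \cite[Theorem 2]{BGST}, which the coreset theorem does not use. Nor do we revisit the vector-valued variants, or the variance estimates for particular kernels.

\subsection{Future work.}
The independent points constructed in the proof of Theorem~\ref{t:compare} depend on $\varphi$. A comparison that handles many test functions simultaneously, with a controlled loss in variance, could give direct bounds for suprema and for matrix-valued statistics.

\section{Appendix}\label{s:appendix}

\subsection{Proof of Theorem \ref{t:compare}}
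The operator $T_\varphi$ is compact and self-adjoint, so $L^2(\mu)$ has an orthonormal basis $(e_j)$ with $T_\varphi e_j=a_je_j$. Since $K\preceq I$, the measure $|\sqrt Ke_j|^2\,\de\mu$ has mass at most $1$. Put the missing mass at an extra point, where all test functions are defined to be $0$. Let $X_j$ be independent random points with these laws, and set $Y_j:=\varphi(X_j)$. Then $|Y_j|\le\|\varphi\|_\infty$, and for every test function $g$,
\begin{equation}\label{e:diagonal}
\E g(X_j)=\int g\,|\sqrt Ke_j|^2\,\de\mu=\langle e_j,T_ge_j\rangle.
\end{equation}

Take $g=\varphi$ and $g=\varphi^2$. We get $\E Y_j=a_j$ and, by \eqref{e:moments},
\[
\sum_j\E Y_j=\Tr T_\varphi=\E\Lambda(\varphi),\qquad
\sum_j\Var Y_j=\Tr T_{\varphi^2}-\sum_ja_j^2=\Var\Lambda(\varphi).
\]
The series converge absolutely because the operators are trace class.

Now take $g=e^{t\varphi}-1$, which is a test function because $|g|\le|t|e^{|t|\|\varphi\|_\infty}|\varphi|$. Since $g\ge-1$, we have $I+T_g\succeq I-K\succeq0$. Hence \eqref{e:det}, \eqref{e:hadamard} and \eqref{e:diagonal} give
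\[
\E e^{t\Lambda(\varphi)}=\det(I+T_g)\le\prod_j\big(1+\E g(X_j)\big)=\prod_j\E e^{tY_j}.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{t:tail}}
What remains is the textbook proof of Bernstein's inequality \cite[Chapter 2]{BLM}. The variables $Z_j:=Y_j-\E Y_j$ are centered and satisfy $|Z_j|\le2b$. Thus, for $t\ge0$,
\[
\E e^{tZ_j}\le1+\psi(t)\Var Y_j\le e^{\psi(t)\Var Y_j},
\qquad \psi(t):=\sum_{k\ge2}\frac{t^k(2b)^{k-2}}{k!}.
\]
By Markov's inequality and Theorem~\ref{t:compare},
\begin{equation}\label{e:chernoff}
\PP\big(\Lambda(\varphi)-\E\Lambda(\varphi)\ge\eps\big)
\le e^{-t\eps}\prod_j\E e^{tZ_j}\le e^{-t\eps+V\psi(t)}.
\end{equation}
Since $k!\ge2\cdot3^{k-2}$, we have $\psi(t)\le t^2/(2-4bt/3)$ for $0\le t<3/(2b)$. The choice $t=\eps/(V+2b\eps/3)$ therefore gives $V\psi(t)\le t\eps/2$, and the right-hand side of \eqref{e:chernoff} is at most $e^{-t\eps/2}$. Adding the same bound for $-\varphi$ proves \eqref{e:bernstein}.

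If $\eps\le2AV/(3b)$ and $A\ge9/14$, then $2V+\frac43b\eps\le(2+\frac89A)V\le4AV$. This proves \eqref{e:gaussian}.\qed

\medskip
Remark~\ref{r:bennett} follows from \eqref{e:chernoff} with $t=\frac1{2b}\log(1+2b\eps/V)$, since $\psi(t)=(e^{2bt}-1-2bt)/(4b^2)$.

\subsection{Proof of Theorem \ref{t:coreset}}
On the span of $\cF$, consider the norm
\[
f\mapsto\max\Big\{\frac{\|f\|_\infty}{M},\ \sqrt{\frac{\Var\Delta(f)}{V}}\Big\}.
\]
Its closed unit ball $\cB$ contains $\cF$. For $f\in\cB$, the function $\varphi_f$ in \eqref{e:error} is bounded by $M/(\rho m)$, so Theorem~\ref{t:tail} yields
\begin{equation}\label{e:single}
\PP\big(|\Delta(f)|\ge c\eps/2\big)\le2\exp\Big(-\frac{c^2\eps^2}{8V+8cM\eps/(3\rho m)}\Big).
\end{equation}
By (A.4), failure implies that $|\Delta(f)|\ge c\eps$ for some $f\in\cF$. We will find a deterministic set $\Gamma\subset\cB$, with $|\Gamma|\le N$, such that this forces $\max_\Gamma|\Delta|\ge c\eps/2$. A union bound in \eqref{e:single} then proves \eqref{e:coreset}.

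We use the usual volume bound. In a $D$-dimensional normed space, any subset of a ball of radius $r$ contains an $s$-net of itself with at most $(1+2r/s)^D$ points. Indeed, a maximal $s$-separated subset is such a net, and the open balls of radius $s/2$ around its points are disjoint and lie in a ball of radius $r+s/2$.

\emph{Case} (i). Let $\Gamma$ be a $\frac12$-net of $\cB$ for the norm above, with $|\Gamma|\le5^D$. Since $\Delta$ is linear on a finite-dimensional space, $\sup_\cB|\Delta|$ is finite and
\[
\sup_\cB|\Delta|\le\max_\Gamma|\Delta|+\tfrac12\sup_\cB|\Delta|.
\]
Hence $\max_\Gamma|\Delta|\ge\frac12\sup_\cF|\Delta|$, as required.

\emph{Case} (ii). Almost surely, every function $f$ on $\cX$ satisfies
\begin{equation}\label{e:lipschitz}
|\Delta(f)|\le\Big(1+\frac{|\cS|}{\rho m}\Big)\|f\|_\infty\le(1+B/\rho)\|f\|_\infty.
\end{equation}
Put $s=c\eps/(2\ell(1+B/\rho))$, and let $\Gamma$ consist of the queries indexed by an $s$-net of $\Theta$ with at most $(1+2R/s)^D=N$ points. By (A.3) and \eqref{e:lipschitz}, each $f\in\cF$ has some $f'\in\Gamma$ with $|\Delta(f)-\Delta(f')|\le c\eps/2$, as required.

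Finally, if $\eps\le4A\rho mV/(3cM)$ and $A\ge9/14$, the denominator in \eqref{e:coreset} is at most $(8+\frac{32}9A)V\le16AV$. We also have $5^D\le e^{6D}$, and $1+C_0/\eps\le e^C/\eps$ for $\eps\le1$. This gives \eqref{e:core1} and \eqref{e:core2}.\qed

\subsection{The classical identities}\label{s:identities}
For completeness, we derive the facts quoted in Section~\ref{s:background}; nothing here is new. On a finite set with counting measure, \eqref{e:det} is the principal minor expansion
\[
\E\prod_{x\in\cS}(1+g(x))=\sum_{J\subset\cX}\det(K_J)\prod_{x\in J}g(x)=\det(I+gK)=\det(I+T_g),
\]
where the subscript $J$ denotes a principal submatrix.

In general, $\sqrt K$ is locally Hilbert--Schmidt, so it has a kernel with square-integrable rows. We can therefore write $(\sqrt Kh)(x)=\langle r_x,h\rangle$ with $r_x\in L^2(\mu)$, the inner product being linear in its second argument. Then $K(x,y)=\langle r_x,r_y\rangle$ almost everywhere, and our convention on the diagonal gives $K(x,x)=\|r_x\|^2$ for almost every $x$. Thus
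\[
T_g=\int g(x)\,r_xr_x^*\,\de\mu(x),
\]
and the integral converges in trace norm. It follows that
\[
\Tr T_g=\int g(x)K(x,x)\,\de\mu(x),\qquad
\Tr\,(T_g)^2=\iint g(x)g(y)|K(x,y)|^2\,\de\mu(x)\,\de\mu(y).
\]
The cases $k=1,2$ of \eqref{e:dpp} now give \eqref{e:moments}.

Next, let $(e_j)$ be any orthonormal basis and put $u_j=\sqrt Ke_j$. Parseval's identity gives $K(x,y)=\sum_ju_j(x)\overline{u_j(y)}$. Expand the product in \eqref{e:det}, apply \eqref{e:dpp}, and use the Cauchy--Binet formula, first for sums and then for integrals:
\begin{align*}
\E\prod_{x\in\cS}(1+g(x))
&=\sum_{k\ge0}\frac1{k!}\int\prod_{a=1}^kg(x_a)\sum_{|J|=k}\big|\det[u_j(x_a)]_{j\in J,\,a\le k}\big|^2\,\de\mu^{\otimes k}\\
&=\sum_{J\text{ finite}}\det\big[\langle e_i,T_ge_j\rangle\big]_{i,j\in J}.
\end{align*}
Everything converges absolutely. Indeed, $\det[K(x_a,x_b)]\le\prod_aK(x_a,x_a)$, so the first series with $|g|$ in place of $g$ is at most $\exp(\Tr T_{|g|})$. The terms with $J\subset\{1,\dots,q\}$ add up to the $q$-th leading principal minor of $I+T_g$, and letting $q$ grow proves \eqref{e:det}.

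Lastly, suppose that $\varphi$ is bounded but $\int|\varphi(x)|K(x,x)\,\de\mu=\infty$. Take sets $U_k\uparrow\cX$ with $\int_{U_k}K(x,x)\,\de\mu<\infty$, and put $g_k=(e^{-|\varphi|}-1)\mathbf 1_{U_k}$. Since $1-e^{-|\varphi|}\ge e^{-\|\varphi\|_\infty}|\varphi|$, we have $\Tr T_{g_k}\to-\infty$. By \eqref{e:det} and \eqref{e:hadamard},
\[
\E e^{-\Lambda(|\varphi|)}\le\det(I+T_{g_k})\le\exp(\Tr T_{g_k})\longrightarrow0.
\]
So $\Lambda(|\varphi|)=\infty$ almost surely, as claimed in Section~\ref{s:background}.

\end{document}
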